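# HellingerIEP Is Efficient: Limit Theory with Data-Dependent Tuning, Unbounded Support, and Contaminated Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

HellingerIEP estimates importance weights by fitting a nonnegative kernel expansion to the square root of a density ratio. Its existing limit theorem requires a compact domain, clean data, a fixed dictionary, a fixed penalty and an interior solution, and is centered at a biased surrogate of the ratio. We prove a limit theorem centered at the truth, on $\mathbb R^d$, for unbounded ratios of Hölder smoothness $s>d/2$. Every target point is a kernel center, the bandwidth and penalty may be chosen by any rule within an explicit window, and $k$ target points may be arbitrary. If the ratio and its reciprocal have all moments, the weighted source sample matches the clean target sample on a whole Hölder ball, with error at most $n^{\varepsilon}(n^{-2s/(2s+d)}+k/n)$ for every $\varepsilon>0$. The importance-weighted risk is therefore asymptotically normal and semiparametrically efficient, even with almost $\sqrt n$ outliers. No clipping, undersmoothing, sample splitting or outcome model is needed. For a fixed kernel, we also extend the existing theorem to growing random dictionaries and boundary solutions.

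## 1 Introduction

A predictor is often trained on one population and used on another. A lender entering a new region, for instance, has repayment records for its old customers but only application forms for the new ones. It needs to know how the predictor will perform there, and how precisely that performance can be estimated.

Let $P$ and $Q$ be the source and target covariate laws, with densities $p$ and $q$. Under covariate shift the law of $Y$ given $X$ is shared, so the target mean of a loss $\ell(X,Y)$ is
$$R_T=\mathbb E_{\rm source}[r(X)\ell(X,Y)],\qquad r=q/p .$$
Importance weighting estimates $R_T$ by a source average, with $r$ replaced by an estimate $\widehat w$.

Anonymous (2026) proposed HellingerIEP for this purpose. Their Theorem 3.1 gives root-$n$ consistency for the penalized population solution on a fixed dictionary, and asymptotic normality when all its coefficients are positive. They leave open data-dependent centers and tuning, unbounded support, finite contamination and guarantees for the target risk.

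Most other theory for direct ratio estimation concerns rates. Sugiyama et al. (2008) and Nguyen et al. (2010) treat bounded ratios. The former also derive a limit law for KLIEP on a fixed basis, allowing boundary coefficients. Xu et al. (2025) allow sub-exponential ratios, and Liu & Guo (2026) analyze clipped trees under the Hellinger loss when the ratio and its reciprocal are sub-exponential. Both conditions exclude a Gaussian mean shift, whose ratio is log-normal. Liu et al. (2026) obtain rates under moment conditions for a truncated estimator on a compact space. Nagumo & Fujisawa (2025) study contamination in sparse parametric models.

Efficiency is known for other weighting methods, including series propensity scores (Hirano et al., 2003), calibration weights (Chan et al., 2016) and minimax linear weights (Hirshberg et al., 2019). Those theorems assume compact support and a bounded ratio, although the last needs much less smoothness of the ratio than we do. Their proofs use score equations or a closed form. HellingerIEP has neither, because its first-order conditions are inequalities.

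We make three contributions. First, we show that HellingerIEP approximately balances all smooth functions, uniformly over tuning parameters and outlier positions. Second, we deduce consistency for $r$ and an efficient central limit theorem for $R_T$. To our knowledge this is the first such theorem for a ratio estimator with nonnegative kernel coefficients. Third, we prove a fixed-kernel limit theorem that contains the theorem of Anonymous (2026).

## 2 Hellinger Importance Estimation Procedure

We observe $n_S$ i.i.d. labeled source points and $n_T$ target covariates, with $n=n_S+n_T$ and $n_S/n\to\rho\in(0,1)$. The first $n_T-k$ target points are i.i.d. from $Q$ and independent of the source sample. The last $k=k_n\le n_T/2$ are *outliers*, which may be placed anywhere after the clean covariates have been seen. Write $\nu f=\int f\,d\nu$ and
$$P_n=\frac1{n_S}\sum_i\delta_{(X_i^S,Y_i^S)},\qquad Q_n=\frac1{n_T}\sum_{j\le n_T-k}\delta_{X_j^T},\qquad O_n=\frac1{n_T}\sum_{j>n_T-k}\delta_{X_j^T}.$$
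The procedure sees the target sample only through $\widetilde Q_n=Q_n+O_n$.

The criterion $Pg+Q[1/g]$ is minimized by $g_\star=\sqrt r$. Given a positive kernel $K$ and centers $c_1,\dots,c_M$, put $K_c=K(\cdot,c)$ and $g_\beta=\sum_j\beta_jK_{c_j}$. For $\lambda>0$, HellingerIEP computes the unique minimizer $\widehat\beta$ over $[0,\infty)^M$ of
$$\widehat J(\beta)=P_ng_\beta+\widetilde Q_n[1/g_\beta]+\frac\lambda2\|\beta\|_2^2, \tag{1}$$
and returns $\widehat g=g_{\widehat\beta}$ and $\widehat w=\widehat g^{\,2}$. The gradient $\Lambda=\nabla\widehat J(\widehat\beta)$ satisfies
$$\Lambda_j=P_nK_{c_j}-\widetilde Q_n[K_{c_j}/\widehat g^{\,2}]+\lambda\widehat\beta_j\ge0,\qquad \widehat\beta_j\Lambda_j=0. \tag{2}$$

The following inequality will stand in for the score equation $\Lambda=0$.

**Proposition 2.1.** *Let $\beta^0\ge0$ be nonzero and let $g_0=g_{\beta^0}$. If $|\gamma_j|\le C\beta_j^0$ for all $j$, then*
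$$\frac{|\langle\Lambda,\gamma\rangle|}{C}+\widetilde Q_n\!\left[\frac{(g_0/\widehat g-1)^2}{g_0}\right]\le\widehat J(\beta^0)-\widehat J(\widehat\beta).$$

Appendix A gives the proof. The estimator may lie on the boundary, provided some nearly optimal vector lies well inside the cone. Perturbing an internal point in place of the estimator is an idea from nonparametric likelihood theory (Nickl, 2007; Söhl, 2015). Here the truth need not belong to the model, so the internal point must be built from the random, contaminated dictionary.

## 3 Theoretical Results

For the main theorem, take $K(x,c)=\exp(-|x-c|^2/2\sigma^2)$ and use all $n_T$ observed target points as centers. Let $\mathcal H^s(L)$ be the set of functions whose Hölder norm of order $s$ on the unit ball around $x$ is at most $L(1+|x|)^L$, for every $x$. This norm involves derivatives up to order $\lceil s\rceil-1$.

**Assumption 3.1.** *The densities are positive on $\mathbb R^d$, and $\int e^{|x|^{1/L}}(p+q)\,dx<\infty$. Moreover, $\log r\in\mathcal H^s(L)$ for some $s>d/2$, and $\log q\in\mathcal H^{s_0}(L)$ for some $s_0>0$.*

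**Assumption 3.2.** *All positive moments of $r$ under $P$ are finite. There is $\alpha\in[0,1/2)$ such that $Q[r^{-\nu/2}]<\infty$ for $0<\nu<1/\alpha$, where $1/0=\infty$.*

**Assumption 3.3.** *The function $m(x)=\mathbb E[\ell\mid X=x]$ belongs to $\mathcal H^s(L)$, and $v(x)=\operatorname{Var}(\ell\mid X=x)\le L(1+|x|)^L$. Given the clean covariates, the outliers and tuning parameters are jointly independent of the source labels.*

The densities themselves may be rough, since $s_0$ is arbitrary. Fix $a>0$, as small as desired, and define
$$\Delta=\sigma^{2s}+n^{\alpha}\,\frac{\sigma^{-d}+k}{n}\,\bigl(1+\sqrt{n\lambda}\bigr),\qquad
\mathcal T_n=\{(\sigma,\lambda):0<\sigma\le n^{-a},\ \lambda\ge n^{-1/a},\ \Delta\le1\}. \tag{3}$$

**Theorem 3.1 (Balance, consistency and efficiency).** *Let Assumptions 3.1 and 3.2 hold, and fix $\varepsilon>0$. With probability tending to one, simultaneously for all $(\sigma,\lambda)\in\mathcal T_n$ and all positions of the outliers,*
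$$P_n(\widehat g-\sqrt r)^2\le n^\varepsilon\Delta, \tag{4}$$
$$\sup_{h\in\mathcal H^s(L)}\bigl|P_n[\widehat wh]-Q_nh\bigr|\le n^\varepsilon\Delta. \tag{5}$$
*Now let $(\sigma,\lambda)\in\mathcal T_n$ be selected by any rule for which $\Delta\le n^{-1/2-a}$. Then, for every compact set $\mathcal K$,*
$$\sup_{\mathcal K}|\widehat w-r|\xrightarrow{p}0,\qquad \int_{\mathcal K}(\widehat w-r)^2dx=O_p(n^\varepsilon\Delta). \tag{6}$$
*If Assumption 3.3 also holds, then*
$$P_n[\widehat w\ell]-R_T=P_n[r(\ell-m)]+(Q_nm-Qm)+O_p(n^\varepsilon\Delta), \tag{7}$$
$$\sqrt n\,\bigl(P_n[\widehat w\ell]-R_T\bigr)\xrightarrow{d}\mathcal N\!\left(0,\ \frac{P[r^2v]}{\rho}+\frac{\operatorname{Var}_Q(m)}{1-\rho}\right). \tag{8}$$

The proof is in Appendix B. The central claim is (5): the imbalance obeys the same bound as the *squared* estimation error. Cauchy–Schwarz and (4) would give only $\sqrt\Delta$, which is never $o(n^{-1/2})$. Because the bounds are simultaneous, (6)–(8) cover cross-validation over any grid inside the window, followed by refitting on the same data.

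**Remark 3.1 (Optimality).** Let $\alpha=0$, $\sigma=n^{-1/(2s+d)}$ and $\lambda=1/n$. Then
$$\Delta\asymp n^{-2s/(2s+d)}+k/n,$$
and (8) holds for every $s>d/2$ whenever $k\le n^{1/2-c}$ for some $c>0$. This tuning does not use $k$.

- The variance in (8) is the semiparametric efficiency bound for clean data with unknown $r$ (Chen et al., 2008).
- The exponent $2s/(2s+d)$ in (6) is minimax even when $p$ is known, since the problem is then density estimation (Tsybakov, 2009). A single bandwidth thus serves for both $r$ and $R_T$.
- No method avoids an error of order $k/n$ in estimating $R_T$. Take a nonzero smooth, compactly supported $h$ with $Qh=0$ and $|h|\le1/2$. The law $(1+\delta h)Q=(1-\delta)Q+\delta(1+h)Q$ is both a legitimate clean target and a $\delta$-contamination of $Q$. The two explanations give target means of $h$ that differ by $\delta Qh^2$.

We next turn to the compact, fixed-kernel setting of Anonymous (2026), where nothing is assumed about $r$.

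**Assumption 3.4.** *There are no outliers, the covariate space $\mathcal X$ is compact, and the centers lie in a compact set $\mathcal C\subseteq\mathcal X$. The kernel is continuous with $0<\kappa_0\le K\le\kappa_1$ on $\mathcal X\times\mathcal C$, and $\{K_c:c\in\mathcal C\}$ is Donsker for $P$ and $Q$. The centers, $M$ and $\lambda$ may depend on the data, provided that, in probability and with nonrandom limits,*
$$\pi_n:=\frac1M\sum_j\delta_{c_j}\to\pi\ \text{ weakly},\qquad \tau_n:=\lambda/M\to\tau\in(0,\infty).$$

Let $\beta_n^\star$ minimize the population version of (1) for the realized centers and penalty, and write $g_n^\star=g_{\beta_n^\star}$. Put $\psi_g(c)=Q[K_c/g^2]-PK_c$. Let $g^\circ$ be the unique positive solution of
$$g=\tau^{-1}\int K_c\,\psi_g(c)_+\,d\pi(c), \tag{9}$$
and put $\psi^\circ=\psi_{g^\circ}$. Define
$$\mathsf Tz=\tau^{-1}\int_{\{\psi^\circ>0\}}K_c\,z(c)\,d\pi(c),\qquad (\mathsf Hf)(c)=2Q[K_cf/(g^\circ)^3].$$
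Let $Z$ be the centered Gaussian process on $\mathcal C$ with covariance
$$\rho^{-1}\operatorname{Cov}_P(K_c,K_{c'})+(1-\rho)^{-1}\operatorname{Cov}_Q\bigl(K_c/(g^\circ)^2,K_{c'}/(g^\circ)^2\bigr).$$

**Theorem 3.2 (Random dictionaries and boundary solutions).** *Under Assumption 3.4, $\|g_n^\star-g^\circ\|_\infty\xrightarrow{p}0$ and*
$$\sqrt M\,\|\widehat\beta-\beta_n^\star\|_2+\|\widehat g-g_n^\star\|_\infty+\|\widehat w-(g_n^\star)^2\|_\infty=O_p(n^{-1/2}).$$
*If $\pi\{\psi^\circ=0\}=0$, then*
$$\sqrt n\,(\widehat g-g_n^\star)\xrightarrow{d}(I+\mathsf{TH})^{-1}\mathsf TZ\quad\text{in }C(\mathcal X),$$
*and for a fixed dictionary $\sqrt n(\widehat\beta-\beta_n^\star)$ is also asymptotically normal. The condition on $\pi$ holds automatically when $K$ is Gaussian and $\pi$ has a Lebesgue density.*

The proof is in Appendix C. A finite dictionary is Donsker, and interiority gives $\psi^\circ(c_j)>0$ for all $j$, so Theorem 3.2 contains the earlier theorem. For a Gaussian kernel centered at $M\to\infty$ randomly chosen target points, $\pi=Q$, and no interiority condition is needed.

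## 4 Examples

Theorem 3.1 covers both synthetic covariate designs of Anonymous (2026), neither of which has compact support.

**Gaussian mean shift.** For $P=\mathcal N(0,I_d)$ and $Q=\mathcal N(e_1,I_d)$, we have $r(x)=e^{x_1-1/2}$. Assumptions 3.1 and 3.2 hold with $\alpha=0$ and every $s$. Take $\lambda=1/n$ and $\sigma=n^{-\theta}$ with $0<\theta<1/(2d)$. On any function whose derivatives all grow at most polynomially, the imbalance is $O_p\bigl(n^{\varepsilon-1}(n^{\theta d}+k)\bigr)$. For clean data and small $\theta$, the exponent is arbitrarily close to $-1$.

**Gaussian mixtures.** In the prediction experiments, the first coordinate has source law $\frac12\mathcal N(2,4)+\frac12\mathcal N(-2,4)$ and target law $\frac12\mathcal N(1,2)+\frac12\mathcal N(-1,2)$. A factor $\cosh(x_1/2)$ cancels, leaving $r(x)=\sqrt2\,e^{1/4-x_1^2/8}$. The assumptions hold with $\alpha=1/4$ and every $s$. Take $\lambda=1/n$, $\sigma=n^{-\theta}$ with $0<\theta<1/(4d)$, and $k\le n^{1/4-c}$. Then (8) applies to the squared and logistic losses of any fixed linear predictor.

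For the regression design, apply (7) to the entries of $XX^\top$ and $XY$. The delta method then shows that weighted least squares is asymptotically normal around the best target linear predictor, even when the linear model is misspecified.

## 5 Discussion and Conclusion

HellingerIEP imposes no balance constraints, yet its nonnegative kernel fit balances smooth functions well enough for efficient inference. In the error bound, each outlier costs as much as one extra degree of freedom, wherever it is placed.

The results have limits. Theorem 3.1 uses every target point as a center, needs positive densities and loses a factor $n^\varepsilon$. It allows cross-validation within the window but does not show that unrestricted cross-validation lands there. Its smoothness condition generally excludes the zero-one loss, and it is uninformative when a constant fraction of the target sample is corrupted. We do not claim that the dependence on $\alpha$ or $\lambda$ is sharp.

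## A Proof of Proposition 2.1

*Proof.* Since $1/g_0-1/\widehat g+(g_0-\widehat g)/\widehat g^{\,2}=(g_0/\widehat g-1)^2/g_0$, we have
$$\widehat J(\beta^0)-\widehat J(\widehat\beta)=\langle\Lambda,\beta^0-\widehat\beta\rangle+\widetilde Q_n\!\left[\frac{(g_0/\widehat g-1)^2}{g_0}\right]+\frac\lambda2\|\beta^0-\widehat\beta\|_2^2 .$$
By (2), $\langle\Lambda,\widehat\beta\rangle=0$ and $|\langle\Lambda,\gamma\rangle|\le C\langle\Lambda,\beta^0\rangle$. □

## B Proof of Theorem 3.1

Fix a small $\epsilon>0$ and put $N=n^\epsilon$. We write $x\lesssim y$ if $x\le N^Cy$ for all large $n$, with $C$ independent of $\epsilon$. The threshold for $n$ is uniform over $\mathcal T_n$, over $h\in\mathcal H^s(L)$ and over the outliers. We write $\tilde O(y)$ for a quantity whose absolute value is $\lesssim y$. This notation absorbs powers of $\log n$ and all constants, including those depending on $\epsilon$. It suffices to prove the bounds in this form and then choose $\epsilon$ small.

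A term is *negligible* if it is uniformly smaller than every negative power of $n$. Two points are *neighbors* if their distance is at most $\sigma\log n$. The kernel between non-neighbors is negligible.

On $\mathcal T_n$ we have $\sigma^d\ge1/n$ and $\lambda\le n$. Comparison with $\beta=(1,\dots,1)$ gives $\widehat J(\widehat\beta)\le n+1+\lambda n/2$. Hence, for large $n$,
$$\|\widehat\beta\|_1\le n^{2+1/a},\qquad \min_j\widehat g(c_j)\ge n^{-3}. \tag{10}$$

Let $B=\{|x|\le(2\log n)^L\}$. Because $\sigma\le n^{-a}$, Assumption 3.1 gives *local constancy*: on any set of diameter at most $\sigma\log^2n$ that meets $B$, each of $p,q,r$ varies by a factor $1+o(1)$, uniformly.

Let $t$ be the least integer power of two with $nt\sigma^d\ge N^{d+1}(1+\sqrt{n\lambda})$. It takes $O(\log n)$ values on $\mathcal T_n$. Define
$$b=nt\sigma^d,\quad \eta=n^{-\alpha}/N,\quad E=\{x\in B:\eta\le g_\star(x)\le N\},\quad G=\{x\in E:q(x)\ge t\}.$$
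Then
$$\lambda\le b^2/n,\qquad n^\alpha t\le n^{\alpha-1}b(\sigma^{-d}+k)\lesssim\Delta. \tag{11}$$
Define three measures on $E$ by
$$\mu F=P[g_\star F1_E]=Q[F1_E/g_\star],\qquad \mu_SF=P_n[g_\star F1_E],\qquad \mu_TF=Q_n[F1_E/g_\star].$$
Note that $\mu1\le\int\sqrt{pq}\le1$. Finally, put
$$\chi(u)=2(u-1)/(u+1),\qquad u\ge0 .$$
Up to a factor, this is a bounded function used in $\rho$-estimation (Baraud & Birgé, 2018).

### B.1 Proofs of the Auxiliary Lemmas

**Lemma B.1.** *With probability tending to one, the following hold throughout $\mathcal T_n$.*

*(a) Every source point lies in $B$ and has $g_\star\le N$. Every clean target point lies in $E$. Also $\mu_S1+\mu_T1\le N$.*

*(b) In each clean sample, the count in every axis-parallel cube lies between $e/2-C\log n$ and $2e+C\log n$, where $e$ is the expected count.*

*(c) $P_n[(g_\star+\eta)1_{G^c}]\lesssim n^\alpha t$ and $Q_n(G^c)\lesssim t$.*

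*Proof.* By Markov's inequality, $B^c$ and $\{g_\star>N\}$ have probability $o(1/n)$ under both laws. Choose $\nu$ with $\max\{2,1/(\alpha+\epsilon)\}<\nu<1/\alpha$. Then $\eta^\nu=o(1/n)$, and Assumption 3.2 gives
$$Q(g_\star<\eta)=o(1/n),\qquad P(g_\star<\eta)=Q[g_\star^{-2}1\{g_\star<\eta\}]=o(1/(n\eta^2)).$$
A union bound, together with Markov's inequality for $\mu_S1+\mu_T1$, proves (a).

The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) gives
$$|P_nA-PA|\le C\sqrt{\max(P_nA,PA)\log n/n}$$
simultaneously over a VC class, with probability at least $1-1/n$. Applied to cubes in each clean sample, it yields (b).

For (c), we have $P[(g_\star+\eta)1\{g_\star<\eta\}]=o(1/(n\eta))$, and
$$Q(E\setminus G)\le t\operatorname{vol}(B),\qquad P[(g_\star+\eta)1_{E\setminus G}]\le2t\operatorname{vol}(B)/\eta .$$
Apply Markov's inequality with factor $N$, take a union over $t$, and use (a) and $t\ge1/n$. □

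Let $\bar\sigma$ be the largest power of two not exceeding $\sigma$. The Kolmogorov–Tikhomirov bound (van der Vaart & Wellner, 1996, Theorem 2.7.1) shows that the log covering number of $\mathcal H^s(L)$ at radius $\delta$, in the supremum norm on $B$, is $\lesssim\delta^{-d/s}$. Fix a $\bar\sigma^s$-net $\mathcal N\subset\mathcal H^s(L)$ with $\log|\mathcal N|\lesssim\sigma^{-d}$. Let $\mathcal G$ consist of all finite Gaussian expansions with arbitrary centers, bandwidth in $[\bar\sigma,2\bar\sigma)$ and coefficients of $\ell_1$ norm at most $n^{2+1/a}$.

**Lemma B.2.** *With probability tending to one, the following hold throughout $\mathcal T_n$.*

*(a) Let $f,g\in\mathcal G$ with $g\ge0$, and let $h\in\mathcal N$. Suppose $F$ is one of*
$$\chi(g/g_\star),\qquad\chi(g/g_\star)^2,\qquad g_\star h\,\chi(g/g_\star)1_G,\qquad g_\star(f/r-h)1_G,$$
*and $\sup_E|F|\le N^2$. Then*
$$|(\mu_S-\mu)F|+|(\mu_T-\mu)F|\lesssim\sqrt{\Delta\,\mu F^2}+\Delta .$$

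*(b) If $h,h'\in\mathcal H^s(L)$ and $\sup_B|h-h'|\le\bar\sigma^s$, then $|(\mu_S-\mu_T)[g_\star(h-h')]|\lesssim\Delta$.*

*Proof.* (a) Fix $\bar\sigma$ and $t$. We bound the entropy by Taylor expansion, as is standard for Gaussian mixtures (Ghosal & van der Vaart, 2001). The Fourier representation of $K$ bounds its directional derivatives of order $j$ by $\bar\sigma^{-j}\sqrt{j!}$. On a cube of side $\bar\sigma$, a member of $\mathcal G$ therefore differs negligibly from its Taylor polynomial of degree $\lceil\log n\rceil$.

The resulting piecewise polynomials on $B$ lie in a linear space of dimension $\lesssim\sigma^{-d}$. A volume argument gives an $n^{-5}$-net of $\mathcal G$ with log cardinality $\lesssim\sigma^{-d}$. Each listed $F$ is an $n$-Lipschitz function of $f$ or $g$ in the supremum norm on $E$. So the admissible functions $F$ contain an $n^{-3}$-net with log cardinality $\lesssim\sigma^{-d}$.

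The summands of $\mu_SF$ and $\mu_TF$ are $\tilde O(n^\alpha)$ and have second moments $\lesssim n^\alpha\mu F^2$. The two means are $\mu F$ and $(1-k/n_T)\mu F$. Since $n^{\alpha-1}\sigma^{-d}+k/n\le\Delta$, Bernstein's inequality and a union bound give the claim on the net, with failure probability at most $1/n$. All three measures have mass at most $n$, so leaving the net costs $O(n^{-2})$. Finish with a union over the $O(\log^2n)$ pairs $(\bar\sigma,t)$.

(b) The process $h\mapsto(\mu_S-\mu_T)[g_\star h]$ has mean $\tilde O(k/n)$. By Hoeffding's inequality, its centered increments are sub-Gaussian with scale $CN^2n^{-1/2}\sup_B|h-h'|$. Since $s>d/2$, Dudley's entropy integral bounds their expected supremum over the stated pairs by
$$\tilde O\Bigl(n^{-1/2}\int_0^{\bar\sigma^s}\delta^{-d/2s}\,d\delta\Bigr)=\tilde O\bigl(\sigma^s(n\sigma^d)^{-1/2}\bigr).$$
Moreover, $\sigma^s(n\sigma^d)^{-1/2}\le\Delta$. Apply Markov's inequality with factor $N$ and a union over $\bar\sigma$. □

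From now on we work on the events of Lemmas B.1 and B.2, which involve only the clean covariates. The next lemma builds the internal point. It combines higher-order approximation by positive mixtures (cf. Kruijer et al., 2010) with positive quadrature on scattered nodes (cf. Mhaskar et al., 2001).

**Lemma B.3.** *There is a vector $\beta^0>0$ and, for each $h\in\mathcal H^s(L)$, a vector $\gamma^h$, such that $g_0=g_{\beta^0}$ and $f_h=g_{\gamma^h}$ belong to $\mathcal G$ and:*

*(a) $|\gamma_j^h|\lesssim\beta_j^0$ for every $j$;*

*(b) $|g_0/g_\star-1|+|f_h/r-h|\lesssim\sigma^s$ on $G$;*

*(c) $P_n[g_01_{G^c}]+Q_n[1_{G^c}/g_0]+O_n[1/g_0]+\lambda\|\beta^0\|_2^2\lesssim\Delta$.*

*Proof.* **Quadrature.** Put $\kappa=\lceil s/\epsilon\rceil$. Let $\mathbf e$ be the vector of an orthonormal basis of the polynomials of degree at most $\kappa$ on $[0,1]^d$, with first entry $1$. Split the cube into $J_0^d$ equal subcubes, and let $\xi$ be any measure giving each subcube mass $J_0^{-d}$. As $J_0\to\infty$, the matrix $\Gamma=\xi[\mathbf e\mathbf e^\top]$ tends to the identity, uniformly in $\xi$. For a fixed large $J_0$, the function $\varpi=\mathbf e^\top\Gamma^{-1}(1,0,\dots,0)^\top$ therefore lies in $[1/2,3/2]$. It satisfies $\xi[\varpi\mathbf e]=\int\mathbf e\,dx$.

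Tile $\mathbb R^d$ by cubes of side $\sigma/N$, called *cells*. A cell is *inner* if it contains a neighbor of a point of $G$, and *outer* otherwise. On inner cells, $q\ge t/2$ and $\eta/2\le g_\star\le2N$. Since $b\ge N^{d+1}$, Lemma B.1(b) shows that each of the $J_0^d$ subcubes $I'$ of an inner cell contains at least $c\,nt\operatorname{vol}(I')$ centers.

In each such subcube, take $\xi$ uniform on the centers it contains, including any outliers. After rescaling, we obtain weights $0<\omega_j\le C/(nt)$ that integrate polynomials of degree at most $\kappa$ exactly on each inner cell.

**Coefficients.** Let $\varphi$ be the standard normal density. Choose a smooth $W$, supported in the unit ball, such that $\varphi*W$ has integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. These conditions form a triangular system for finitely many moments of $W$, and a polynomial times a bump function can match any such moments. Write $W_\sigma=\sigma^{-d}W(\cdot/\sigma)$, and define $\varphi_\sigma$ likewise.

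For a center in an inner cell, set
$$\beta_j^0=\frac{\omega_j\,(W_\sigma*g_\star)(c_j)}{(2\pi\sigma^2)^{d/2}},\qquad \gamma_j^h=\frac{\omega_j\,(W_\sigma*(rh))(c_j)}{(2\pi\sigma^2)^{d/2}} .$$
For a center in an outer cell $I$ containing $n_I$ centers, set $\beta_j^0=\eta/\max(b,n_I)$ and $\gamma_j^h=0$.

On inner cells, local constancy gives $W_\sigma*g_\star=(1+o(1))g_\star$ and $|W_\sigma*(rh)|\lesssim r\lesssim g_\star$. This proves positivity and (a).

The entries of $\beta^0$ in an inner cell have a sum of order $N^{-d}g_\star$. In an outer cell their sum is $\eta\min(1,n_I/b)$. There are $\lesssim\sigma^{-d}+k$ occupied cells. Thus
$$\|\beta^0\|_1\lesssim\sigma^{-d}+k,\qquad\|\beta^0\|_\infty\lesssim1/b. \tag{12}$$
In particular, $g_0,f_h\in\mathcal G$ for small $\epsilon$.

**Proof of (b).** Fix $x\in G$, and let $(F,\bar F)$ be $(g_\star,g_\star(x))$ or $(rh,r(x))$. Since $\bar F\ge\eta^2$, negligible terms are $o(\sigma^s\bar F)$. Let $U$ be the union of the cells containing a neighbor of $x$. These cells are inner, and centers outside $U$ contribute negligibly.

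The remaining sum is the quadrature rule for
$$\int_U\varphi_\sigma(x-c)\,(W_\sigma*F)(c)\,dc .$$
The derivatives of order $\kappa+1$ of the integrand are $\tilde O(\sigma^{-d-\kappa-1}\bar F)$. Since the weights are positive and $\operatorname{vol}(U)\lesssim\sigma^d$, the quadrature error is $\lesssim N^{-\kappa-1}\bar F\le\sigma^s\bar F$.

Let $\Pi$ be the Taylor polynomial of $F$ at $x$ of degree $\lceil s\rceil-1$. By Assumption 3.1 and the chain rule, its coefficients are $\tilde O(\bar F)$, and $|F-\Pi|\lesssim\sigma^s\bar F$ within distance $3\sigma\log n$ of $x$. Replace $F$ by $\Pi$, and then extend the integral to $\mathbb R^d$ at negligible cost. The result is $(\varphi_\sigma*W_\sigma*\Pi)(x)=F(x)$, which proves (b).

**Proof of (c).** The cell sums give $g_0\lesssim g_\star+\eta$ on $B$, so Lemma B.1(c) and (11) bound the first term.

Within a cell the kernel is at least $1/2$. Thus $1/g_0(c_j)\lesssim n^\alpha$ in inner cells, and $1/g_0(c_j)\lesssim n^\alpha(1+b/n_I)$ in an outer cell $I$. There are $\lesssim nt+k$ centers that are outliers or lie in $G^c$, and $\lesssim\sigma^{-d}+k$ occupied outer cells. The second and third terms are therefore
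$$\lesssim n^{\alpha-1}\{nt+k+b(\sigma^{-d}+k)\}\lesssim\Delta .$$
Finally, (11) and (12) give $\lambda\|\beta^0\|_2^2\lesssim b(\sigma^{-d}+k)/n\lesssim\Delta$. □

**Lemma B.4.** *Let $u=\widehat g/g_\star$. Then*
$$P_n\frac{(\widehat g-g_\star)^2}{\widehat g+g_\star}+(\mu+\mu_T)\chi(u)^2+\lambda\|\widehat\beta\|_2^2+\{\widehat J(\beta^0)-\widehat J(\widehat\beta)\}\lesssim\Delta .$$

*Proof.* For $\beta\in\{\beta^0,\widehat\beta\}$, put $z=g_\beta/g_\star$ and
$$D(\beta)=\mu_S\frac{(z-1)^2}{z+1}+\mu_T\frac{(z-1)^2}{z(z+1)}+P_n[g_\beta1_{E^c}]+O_n[1/g_\beta]+\frac\lambda2\|\beta\|_2^2 .$$
The first two integrands equal $z-1-\chi(z)$ and $z^{-1}-1+\chi(z)$. All clean target points lie in $E$, so
$$\widehat J(\beta)-\mu_S1-\mu_T1=D(\beta)+(\mu_S-\mu_T)\chi(z). \tag{13}$$

Pointwise comparison gives $(\mu_S+\mu_T)\chi(z)^2\le4D(\beta)$. Apply Lemma B.2(a) to $\chi(z)^2$. Since $\chi^4\le4\chi^2$, Young's inequality yields $\mu\chi(z)^2\lesssim D(\beta)+\Delta$. A second application, to $\chi(z)$, gives
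$$|(\mu_S-\mu_T)\chi(z)|\le\tfrac12D(\beta)+\tilde O(\Delta). \tag{14}$$

For $\beta=\beta^0$, the first two integrands of $D$ are $\lesssim\sigma^{2s}$ on $G$, by Lemma B.3(b) with $\epsilon$ small. Off $G$ they are at most $z+1$ and $1+1/z$. Lemmas B.1 and B.3(c) therefore give $D(\beta^0)\lesssim\Delta$.

Since $\widehat J(\widehat\beta)\le\widehat J(\beta^0)$, (13) and (14) show that both $D(\widehat\beta)$ and $\widehat J(\beta^0)-\widehat J(\widehat\beta)$ are $\lesssim\Delta$. The first term of the lemma is at most $D(\widehat\beta)+P_n[g_\star1_{E^c}]\lesssim\Delta$. The remaining terms were bounded above in terms of $D(\widehat\beta)$. □

The criterion grows only linearly in $\widehat g$, whereas the weights are quadratic. The last lemma closes this gap without clipping.

**Lemma B.5.** *Let $S(x)=1+n\sigma^dp(x)$, and let $k(x)$ count the outliers within distance $3\sigma\log n$ of $x$. At every source point,*
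$$\widehat w(x)\lesssim1+k(x)/S(x).$$
*Moreover, $\sum_ik(X_i^S)/S(X_i^S)\lesssim k$.*

*Proof.* Tile $\mathbb R^d$ by cubes of side $\sigma$, called *blocks*. Within a block the kernel is at least $e^{-d/2}$. For a block $A$, let $n_A$ be its number of centers, and put
$$\theta_A=\sum_{c_j\in A}\widehat\beta_j,\qquad g_A=\sum_{c_j\in A}\widehat\beta_jK_{c_j}.$$
Fix a source point $x$. Write $S=S(x)$, and let $T$ count all centers in the ball of radius $3\sigma\log n$ around $x$. If $T=0$, then $\widehat g(x)$ is negligible by (10), so assume $T\ge1$.

Let $A'$ be an occupied block inside this ball, and put $y=\sum_{c_j\in A'}1/\widehat g(c_j)$. Lemma B.1(b) and local constancy give $nP_nK_c\lesssim S$ for $c\in A'$. Applying (2) at a center of $A'$ with the smallest coefficient gives
$$\sum_{c_j\in A'}\widehat g(c_j)^{-2}\lesssim S+n\lambda\theta_{A'}/n_{A'} .$$
Also $\theta_{A'}y\le e^{d/2}n_{A'}$. By Cauchy–Schwarz, $y^2\lesssim TS+n\lambda T/y$. Hence
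$$y\lesssim y_*:=\max\{(TS)^{1/2},(n\lambda T)^{1/3}\}.$$

Now let $A$ be an occupied block containing a neighbor of $x$. Multiplying (2) by $\widehat\beta_j$ and summing over $A$ gives
$$P_ng_A+\lambda\sum_{c_j\in A}\widehat\beta_j^2=\widetilde Q_n[g_A/\widehat g^{\,2}].$$
By (10), centers farther than $\sigma\log n$ from $A$ contribute negligibly to the right side. The others lie in $\lesssim1$ blocks $A'$ as above, and $g_A/\widehat g^{\,2}\le1/\widehat g$. Therefore
$$nP_ng_A+n\lambda\theta_A^2/T\lesssim y_* . \tag{15}$$

If $y_*^3=n\lambda T$, then (15) gives $g_A(x)^2\le\theta_A^2\lesssim T^2/y_*^2\le T/S$.

Otherwise $y_*^2=TS$, and we use the bound $Sg_A(x)\lesssim nP_ng_A$. For $S\le N$, it holds because $x$ is a source point. For $S>N$, it holds because $A$ contains at least $cS$ source points, by Lemma B.1(b). So (15) again gives $g_A(x)^2\lesssim T/S$.

Summing over the $\lesssim1$ such blocks yields $\widehat w(x)\lesssim1+T/S$. Since $q(x)\le N^2p(x)$, Lemma B.1(b) gives $T\lesssim S+k(x)$, which proves the first claim.

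For the second claim, consider the source points within $3\sigma\log n$ of one outlier. Their values of $S$ are comparable, and there are $\lesssim S$ of them. Each outlier thus contributes $\lesssim1$ to the sum. □

### B.2 Proof of the Main Theorem

*Proof of Theorem 3.1.* **The bound (4).** At source points with $k(x)\le S(x)$, Lemma B.5 gives $\widehat g+g_\star\lesssim1$. By Lemma B.4, these points contribute $\lesssim\Delta$ to $P_n(\widehat g-g_\star)^2$. At the other source points, $(\widehat g-g_\star)^2\lesssim k(x)/S(x)$, so they contribute $\lesssim k/n$.

**The bound (5).** First let $h\in\mathcal N$. Write $u=\widehat g/g_\star$ and $\chi=\chi(u)$. Proposition 2.1 and Lemmas B.3(a) and B.4 give
$$|\langle\Lambda,\gamma^h\rangle|+\widetilde Q_n[(g_0/\widehat g-1)^2/g_0]\lesssim\Delta. \tag{16}$$
The penalty part of $\langle\Lambda,\gamma^h\rangle$ has absolute value $\lesssim\lambda\|\widehat\beta\|_2\|\beta^0\|_2\lesssim\Delta$. Also $|f_h|\lesssim g_0$ everywhere, and
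$$g_0/\widehat g^{\,2}\le2(g_0/\widehat g-1)^2/g_0+2/g_0 .$$
By (16) and Lemma B.3(c), discarding the outliers and the set $G^c$ therefore costs $\tilde O(\Delta)$. With $e=f_h/r-h$, we obtain
$$P_n[r(h+e)1_G]=Q_n[(h+e)u^{-2}1_G]+\tilde O(\Delta). \tag{17}$$

On $G$ we have $g_0\le2N$ and
$$1/u-1=(g_\star/g_0)(g_0/\widehat g-1)+(g_\star/g_0-1).$$
Thus (16) and Lemma B.3(b) give $Q_n[(1/u-1)^21_G]\lesssim\Delta$.

The identities $u^2-1-2\chi(u)=(u-1)^2(u+3)/(u+1)$ and $\chi(1/u)=-\chi(u)$ imply
$$|u^2-1-2\chi|\le3(u-1)^2,\qquad|u^{-2}-1+2\chi|\le3(1/u-1)^2. \tag{18}$$
We may therefore replace $u^{-2}$ by $1-2\chi$ in (17). Since $|e|\lesssim\sigma^s$ on $G$, Lemmas B.2(a) and B.4 give
$$|(\mu_S-\mu_T)[g_\star e1_G]|\lesssim\Delta,\qquad Q_n[|e\chi|1_G]\lesssim\sigma^s\sqrt\Delta\le\Delta .$$
These bounds remove $e$ from (17), leaving
$$P_n[rh1_G]=Q_n[h(1-2\chi)1_G]+\tilde O(\Delta).$$
On the other hand, (4) and the first inequality in (18) give
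$$P_n[\widehat wh1_G]=P_n[rh(1+2\chi)1_G]+\tilde O(\Delta).$$
Combining the last two displays,
$$P_n[\widehat wh1_G]-Q_n[h1_G]=2(\mu_S-\mu_T)[g_\star h\chi1_G]+\tilde O(\Delta).$$
The right side is $\tilde O(\Delta)$ by Lemma B.2(a), because $\mu\chi^2\lesssim\Delta$.

Off $G$, use $\widehat w\le2(\widehat g-g_\star)^2+2Ng_\star$ at the source points. Then (4) and Lemma B.1(c) give $P_n[\widehat w1_{G^c}]+Q_n(G^c)\lesssim\Delta$. As $|h|\lesssim1$ on $B$, this proves (5) on $\mathcal N$.

For general $h$, choose $h'\in\mathcal N$ such that $\zeta=h-h'$ has $\sup_B|\zeta|\le\bar\sigma^s$. Then
$$P_n[\widehat w\zeta]-Q_n\zeta=P_n[(\widehat w-r)\zeta]+P_n[r\zeta1_{E^c}]+(\mu_S-\mu_T)[g_\star\zeta].$$
By (4), $P_n|\widehat w-r|\lesssim\sqrt\Delta$, so the first term is $\tilde O(\Delta)$. Lemmas B.1(c) and B.2(b) bound the other two.

**The claims in (6).** We now have $\sigma^{-d}+k\le n^{1/2-a}$. Let $\mathcal K_1$ be a closed ball containing the unit neighborhood of $\mathcal K$. For large $n$, $\mathcal K_1\subset E$. Every block within distance one of $\mathcal K_1$ contains a source point, and at that point $S\ge cn^{1/2+a}\ge k$.

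Lemma B.5 thus gives $\theta_A\lesssim1$ for these blocks. Consequently $\widehat g\lesssim1$ and $|\nabla\widehat g|\lesssim1/\sigma$ on $\mathcal K_1$. The density of $\mu$ is bounded below there, so
$$\int_{\mathcal K_1}(\widehat g-g_\star)^2dx\lesssim\mu\chi^2\lesssim\Delta .$$
This proves the integral bound.

Fix $\delta>0$, and suppose $|\widehat g-g_\star|\ge\delta$ somewhere on $\mathcal K$. The gradient bound and the uniform continuity of $g_\star$ on $\mathcal K_1$ then give $|\widehat g-g_\star|\ge\delta/2$ on a ball of radius $\sigma/N^C$. This forces $\sigma^d\lesssim\Delta$. But $\Delta\sigma^{-d}\le n^{-2a}$, a contradiction for small $\epsilon$. Uniform convergence follows.

**The claims (7) and (8).** We have $R_T=Qm$. The remainder in (7) is
$$\{P_n[\widehat wm]-Q_nm\}+P_n[(\widehat g-g_\star)^2(\ell-m)]+2P_n[g_\star(\widehat g-g_\star)(\ell-m)].$$
The first term is controlled by (5).

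Condition on the covariates, outliers and tuning parameters. By Assumption 3.3, the residuals $\ell-m$ are independent and centered, with variances $\lesssim1$. By (4), the second term has conditional mean absolute value $\lesssim\Delta$. The third has conditional mean zero and variance $\lesssim\Delta/n\le\Delta^2$. This proves (7).

For $\varepsilon<a$ the remainder is $o_p(n^{-1/2})$, and $k=o(\sqrt n)$. The two leading terms in (7) come from independent samples. Their summands have finite variance by Assumptions 3.1–3.3. The central limit theorem gives (8). □

## C Proof of Theorem 3.2

*Proof.* **Compactness.** Both the empirical and population objectives are at least $\kappa_0\|\beta\|_1+(\kappa_1\|\beta\|_1)^{-1}$. At $\beta=(1/M,\dots,1/M)$, both are at most $\kappa_1+\kappa_0^{-1}+\tau_n/2$. So, for some constant $C$ and with probability tending to one, $\widehat g$ and $g_n^\star$ belong to
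$$\mathcal G_0=\Bigl\{\int K_c\,d\nu(c):\nu\ge0,\ C^{-1}\le\nu(\mathcal C)\le C\Bigr\}.$$
This set is compact in $C(\mathcal X)$, and its members are uniformly bounded away from zero. Closed convex hulls and Lipschitz combinations of uniformly bounded Donsker classes are Donsker (van der Vaart & Wellner, 1996, Section 2.10). Hence $\{K_c/g^2:c\in\mathcal C,\ g\in\mathcal G_0\}$ is $Q$-Donsker.

Put $\psi_n=\psi_{g_n^\star}$ and $\widehat\psi(c)=Q_n[K_c/\widehat g^{\,2}]-P_nK_c$. The first-order conditions read
$$\lambda\widehat\beta_j=\widehat\psi(c_j)_+,\qquad\lambda\beta_{n,j}^\star=\psi_n(c_j)_+ . \tag{19}$$
Thus $g_n^\star$ solves (9) with $(\pi_n,\tau_n)$ in place of $(\pi,\tau)$. Along a subsequence on which $(\pi_n,\tau_n)$ converges almost surely, every limit point of $g_n^\star$ solves (9).

For any positive solution $g$ of (9), the function $(\psi_g)_+/\tau$ satisfies the optimality conditions for minimizing
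$$Pg_\vartheta+Q[1/g_\vartheta]+\frac\tau2\|\vartheta\|_{L^2(\pi)}^2\quad\text{over }\vartheta\ge0,\qquad g_\vartheta=\int K_c\,\vartheta(c)\,d\pi(c).$$
This problem is strictly convex. So (9) has exactly one positive solution, and $g_n^\star\to g^\circ$ uniformly in probability.

**Rate.** By asymptotic equicontinuity,
$$Z_n(c):=\sqrt n\bigl\{(Q_n-Q)[K_c/(g_n^\star)^2]-(P_n-P)K_c\bigr\}$$
converges in law to $Z$ in $C(\mathcal C)$. As in Lemma C.3 of Anonymous (2026), strong convexity and the two variational inequalities bound $\lambda\|\widehat\beta-\beta_n^\star\|_2$ by the norm of the difference of the two gradients at $\beta_n^\star$. Therefore
$$\|\widehat\beta-\beta_n^\star\|_1\le\sqrt M\,\|\widehat\beta-\beta_n^\star\|_2\le\frac{\|Z_n\|_\infty}{\tau_n\sqrt n}.$$
This gives the stated rates. By the Arzelà–Ascoli theorem, it also makes $f_n=\sqrt n(\widehat g-g_n^\star)$ tight in $C(\mathcal X)$.

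**Limit law.** Asymptotic equicontinuity and a Taylor expansion of $g^{-2}$ give, uniformly on $\mathcal C$,
$$y_n:=\sqrt n(\widehat\psi-\psi_n)=Z_n-\mathsf Hf_n+o_p(1).$$
In particular, $y_n$ is tight in $C(\mathcal C)$.

Fix $\delta>0$. With probability tending to one,
$$\sqrt n\{\widehat\psi_+-(\psi_n)_+\}=y_n1\{\psi^\circ>0\}\quad\text{on }\{|\psi^\circ|>\delta\}. \tag{20}$$
Elsewhere both sides are at most $|y_n|$ in absolute value. The closed set $\{|\psi^\circ|\le\delta\}$ has $\pi_n$-mass at most $\pi\{|\psi^\circ|\le\delta\}+o_p(1)$, and its $\pi$-mass tends to zero with $\delta$.

Since $\pi\{\psi^\circ=0\}=0$, the restrictions of $\pi_n$ to $\{\psi^\circ>0\}$ converge weakly to that of $\pi$, in probability. Weak convergence is uniform over compact subsets of $C(\mathcal C)$. So (19) and (20) give $f_n=\mathsf Ty_n+o_p(1)$, that is,
$$(I+\mathsf{TH})f_n=\mathsf TZ_n+o_p(1).$$

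The operator $\mathsf{TH}$ is compact. If $f+\mathsf{TH}f=0$, multiply by $2f/(g^\circ)^3$ and integrate against $Q$ to get
$$2Q[f^2/(g^\circ)^3]+\tau^{-1}\int_{\{\psi^\circ>0\}}(\mathsf Hf)^2\,d\pi=0 .$$
Thus $\mathsf{TH}f=0$, and so $f=0$. By the Fredholm alternative, $I+\mathsf{TH}$ has a bounded inverse, and the limit law follows. For a fixed dictionary, (19) and (20) express $\sqrt n(\widehat\beta-\beta_n^\star)$ as a fixed bounded linear function of $Z_n$, plus $o_p(1)$. It is therefore asymptotically normal.

Finally, for a Gaussian kernel, $\psi^\circ$ extends to a real-analytic function on $\mathbb R^d$. It is not identically zero, because $g^\circ>0$ in (9). Its zero set therefore has Lebesgue measure zero. □
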